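# Robustness through multiple identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much is gained when a causal effect is identified by several adjustment sets at once. The covariates follow an arbitrary graphical model satisfying positivity, and every mechanism in the model has a black-box estimate about which only an error bound is assumed. The minimax error for the effect is of order $n^{-1/2}+\rho$, where $\rho$ is the largest product of these errors along a chain of mechanisms joining treatment to outcome. With $J$ disjoint adjustment sets and a common error $\varepsilon$, the doubly robust remainder $\varepsilon^2$ therefore improves to $\varepsilon^{J+1}$. The usual requirement that nuisance estimates converge faster than $n^{-1/4}$ relaxes to $n^{-1/(2J+2)}$, and no further. One explicit estimator attains the rate without tuning or knowledge of the errors, and it yields Wald intervals whenever $\rho=o(n^{-1/2})$. We also find the exact minimax variance, which can exceed the classical semiparametric bound when the learners are slow. Front-door formulas behave differently: they contribute a minimum to the rate, and no additional factor.

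## 1 Introduction

Observational studies increasingly rely on black-box learners for the propensity score and the outcome regression. The doubly robust estimator has a bias of the order of the product of the two errors (Robins et al., 1994; Chernozhukov et al., 2018). Its confidence interval is thus justified when both learners converge faster than $n^{-1/4}$, which is doubtful for covariates such as text, images or medical histories. Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) showed that such product rates cannot be improved in *structure-agnostic* models, where nothing is assumed about the learners except their accuracy. Their results concern a parameter defined by a single formula.

Causal graphs often supply many formulas. A large literature compares their variances and studies the associated efficiency bounds (Rotnitzky and Smucler, 2020; Henckel et al., 2022; Gorbach et al., 2023; Nabi et al., 2026), or combines them to guard against a wrong causal model (Bhattacharya et al., 2026). García Meixide and Ríos Insua (2026), whose work prompted ours, pool the corresponding estimators by empirical Bayes. They assume that each estimator is asymptotically linear, and when all formulas are valid they regard pooling as a way to reduce variance. We ask what the full value of multiplicity is. It turns out to change the rate of convergence, and to permit root-$n$ inference when none of the individual doubly robust estimators does.

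Our setting is the following. We observe $n$ independent copies of $O=(X,A,AY)$, with a binary treatment $A$, an outcome $Y\in[0,1]$, and covariates $X=(X_1,\dots,X_m)$. Each $X_i$ takes values in a standard Borel space and may be a high-dimensional block. For a product probability measure $\nu=\bigotimes_i\nu_i$,

$$
\frac{dP_X}{d\nu}\propto\prod_{v\in\mathcal F}f_v(x_{S_v}),\qquad P(A=1\mid X)=\pi(X_{S_A}),\qquad E(Y\mid A=1,X)=\mu(X_{S_Y}). \tag{1}
$$

The nonempty *scopes* $S_v,S_A,S_Y\subseteq[m]=\{1,\dots,m\}$ are known. The target is $\psi^*=E\mu(X)$, which equals $E\,Y(1)$ under unconfoundedness given $X$. The average treatment effect is obtained by treating the two arms separately.

We call the $f_v$, $v\in\mathcal F$, *links*. Together with $f_A=\pi$ and $f_Y=\mu$ they form the *mechanisms*, indexed by the finite set $\mathcal V=\mathcal F\cup\{A,Y\}$. In a causal directed acyclic graph (DAG), the links are the conditional densities of the covariates given their parents. Each mechanism has a *pilot* estimate $\hat f_v$ with error at most $\varepsilon_v$. A *chain* is a sequence of distinct mechanisms $A=v_0,v_1,\dots,v_L=Y$ in which consecutive scopes intersect. Put

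$$
\varepsilon_U=\prod_{v\in U}\varepsilon_v\quad(U\subseteq\mathcal V),\qquad \rho=\max_{\text{chains }U}\varepsilon_U, \tag{2}
$$

with $\rho=0$ if there is no chain.

We make four contributions. *First*, we construct one functional that identifies $\psi^*$ as soon as every chain contains a correct pilot. *Second*, we prove that its plug-in estimator has error $O(n^{-1/2}+\rho)$ and that this is minimax for every graph and every choice of pilots. With equal errors, the exponent is one plus the largest number of disjoint adjustment sets. *Third*, we give confidence intervals and the exact minimax variance. *Fourth*, we find the rate when a front-door route is also available.

The closest idea we know is that of Shi et al. (2021). In off-policy evaluation, they use an additional conditional density ratio and U-statistics to obtain a triply robust estimator, and then iterate the correction. Higher-order corrections have also been based on smoothness (Robins et al., 2008) and on non-Gaussian treatment noise (Mackey et al., 2018; Jin et al., 2025). The multiple robustness of Han and Wang (2013) concerns several candidate models for the same two nuisances, and that of Molina et al. (2017) concerns estimating functions of a single observation. To our knowledge, the dependence of the minimax rate and variance on the graph has not been determined before.

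Table 1 summarizes the regimes. Appendix A contains the proofs, which rest on three lemmas given in Appendix B.

**Table 1.** Regimes when all pilot errors equal $n^{-\gamma}$ and the largest number of disjoint adjustment sets is $J\ge2$. The last column refers to the design of Section 6.1, where $V_1\ge\dots\ge V_J$, and excludes integer values of $1/(2\gamma)$.

| Regime | Doubly robust error bound | Minimax error | Root-$n$ interval | Minimax variance |
|---|---|---|---|---|
| $\frac14<\gamma<\frac12$ | $n^{-1/2}$ | $n^{-1/2}$ | yes | $V_J$ |
| $\frac1{2J+2}<\gamma<\frac14$ | $n^{-2\gamma}$ | $n^{-1/2}$ | yes | $V_{J+1-\lfloor1/(2\gamma)\rfloor}$ |
| $0<\gamma<\frac1{2J+2}$ | $n^{-2\gamma}$ | $n^{-(J+1)\gamma}$ | impossible | infinite |

## 2 A spliced identifying functional

The pilots are trained on separate data and treated as fixed. Each depends only on the coordinates in its scope. Fix $\eta\in(0,1/2)$ and radii $\varepsilon_v\in[0,1]$. Let $\mathcal P(\varepsilon)$ be the set of laws of the form (1) that satisfy:

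- **(M1)** *Positivity.* The link pilots take values in $[\eta,1/\eta]$ and the links in $[\eta/2,2/\eta]$. Moreover $\hat\pi,\hat\mu\in[\eta,1-\eta]$ and $\pi\in[\eta/2,1-\eta/2]$.
- **(M2)** *Accuracy.* $\|f_v-\hat f_v\|_{L^2(\nu)}\le\varepsilon_v$ for every $v\in\mathcal V$.

No smoothness or sparsity is assumed, and $\nu$ need not be known except in Section 5. Constants $c,C>0$ depend only on $\eta$ and the scopes, unless stated otherwise. We write $Rg=\int g\,dR$, and $P_n$ for the empirical law.

The first step removes the dependence that the pilots account for. Let $\varphi=\prod_{v\in\mathcal F}\hat f_v$, and define the weights $w_0=1/\varphi$ and $w_1=A/(\hat\pi\varphi)$. A law $R$ of $O$ with $R(A=1)>0$ determines three measures on the covariate space:

$$
Q_0g=\frac{R(w_0g)}{Rw_0},\qquad Q_1g=\frac{R(w_1g)}{Rw_1},\qquad Mg=\frac{R\{w_1(Y-\hat\mu)g\}}{Rw_1}.
$$

Write $h_v=f_v/\hat f_v-1$ for $v\ne Y$, and $h_Y=\mu-\hat\mu$. At the true law $R=P$,

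$$
Q_0\propto\prod_{v\in\mathcal F}(1+h_v)\,\nu,\qquad Q_1\propto(1+h_A)Q_0,\qquad M=h_YQ_1, \tag{3}
$$

and

$$
\psi^*=P\hat\mu+(Pw_0)\,(h_YQ_0)(\varphi). \tag{4}
$$

So we need $h_YQ_0$, whereas the data provide $h_YQ_1$. We would like to divide by $Q_1$ and multiply by $Q_0$ without estimating a density.

The second step does this in an algebra where independence corresponds to multiplication. Consider families $\alpha=(\alpha_S)_{S\subseteq[m]}$, in which $\alpha_S$ is a finite signed measure on the coordinates in $S$ and $\alpha_\emptyset$ is a number. Define

$$
(\alpha\star\beta)_S=\sum_{T\subseteq S}\alpha_T\otimes\beta_{S\setminus T}.
$$

This product is commutative and associative. Its unit $\mathbf 1$ equals one at $\emptyset$ and zero elsewhere. If $\alpha_\emptyset=1$, then $(\mathbf 1-\alpha)^{m+1}=0$, so we may set

$$
\alpha^{-1}=\sum_{k=0}^m(\mathbf 1-\alpha)^k,\qquad \log\alpha=-\sum_{k=1}^m\frac{(\mathbf 1-\alpha)^k}{k},
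$$

and the usual rules for inverses and logarithms hold. The algebra comes from cluster expansions (Ruelle, 1969), and its logarithm gives the interaction measures of Streitberg (1990).

Let $[Q]$ be the family of marginals of a measure $Q$. Our functional and estimator are

$$
\Psi(R)=R\hat\mu+(Rw_0)\,\big([M]\star[Q_1]^{-1}\star[Q_0]\big)_{[m]}(\varphi),\qquad \hat\psi=\Psi(P_n). \tag{5}
$$

We set $\hat\psi=0$ if no unit is treated. The estimator is a fixed signed combination of terms

$$
\big([\alpha^1]\star\dots\star[\alpha^r]\big)_{[m]}(\varphi)=\sum_{\sigma:[m]\to[r]}\int\varphi\big(x_1^{\sigma(1)},\dots,x_m^{\sigma(m)}\big)\,\alpha^1(dx^1)\cdots\alpha^r(dx^r), \tag{6}
$$

with $r\le m+2$ and each $\alpha^u\in\{Q_0,Q_1,M\}$. Each integral evaluates $\varphi$ at a unit spliced together from the covariate blocks of several sampled units. It can be computed to Monte Carlo accuracy by weighted resampling. For $m=1$ and no links, (5) is the doubly robust estimator with normalized weights.

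**Proposition 1 (Identification).** *If every chain contains a mechanism with $\hat f_v=f_v$, then $\Psi(P)=\psi^*$.*

The analyst does not need to know which pilots are correct.

## 3 Point estimation at the minimax rate

The exact identity of Proposition 1 extends to a product bound when every pilot is wrong.

**Theorem 2 (Upper bound).** *For every $n$, $\varepsilon$ and $P\in\mathcal P(\varepsilon)$,*

$$
|\Psi(P)-\psi^*|\le C\rho,\qquad \big\{E_P(\hat\psi-\psi^*)^2\big\}^{1/2}\le C\,(n^{-1/2}+\rho).
$$

**Theorem 3 (Lower bound).** *Suppose that each $\nu_i$ is nonatomic and that $\varepsilon_Y\ge n^{-1/2}$. For every choice of pilots satisfying (M1),*

$$
\inf_{\tilde\psi}\sup_{P\in\mathcal P(\varepsilon)}\big\{E_P(\tilde\psi-\psi^*)^2\big\}^{1/2}\ge c\,(n^{-1/2}+\rho).
$$

*If the links and their pilots are required to be the conditional densities of a DAG, the bound holds with the maximum in (2) restricted to the chains along collider-free back-door paths.*

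The chain along such a path consists of the mechanisms of all its nodes except the common cause at its top.

To express the rate through multiplicity, join two covariates when they share the scope of a link. Call $Z\subseteq[m]$ an *adjustment set* if it meets every path from $S_A$ to $S_Y$, endpoints included. By (1), $X_{S_A}$ and $X_{S_Y}$ are then independent given $X_Z$. Hence the functional $E\{E(Y\mid A=1,X_Z)\}$ identifies $\psi^*$.

**Corollary 4 (Multiplicity determines the order of robustness).** *Suppose that a chain exists, and let $J$ be the largest number of pairwise disjoint adjustment sets. If all radii equal $\varepsilon$, then under the conditions of Theorem 3 the minimax error over $\mathcal P(\varepsilon)$ is of order*

$$
n^{-1/2}+\varepsilon^{J+1}.
$$

The case $J=1$ recovers the optimality of the doubly robust rate. Each further disjoint adjustment set contributes exactly one more power of $\varepsilon$.

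## 4 Confidence intervals for the causal effect

Let $\delta_o$ denote a point mass, and let $D(o;R)$ be the derivative of $\Psi((1-s)R+s\delta_o)$ at $s=0$. The sandwich variance is

$$
\hat\sigma^2=\frac1n\sum_{j=1}^nD(O_j;P_n)^2.
$$

Write $P^\circ$ for the law with binary outcome whose mechanisms are the pilots.

**Theorem 5 (Wald intervals).**

*(i) Suppose that $\sqrt n\rho\to0$, and restrict $\mathcal P(\varepsilon)$ to laws with $\operatorname{Var}(Y\mid A=1,X)\ge\sigma_0^2$, for a fixed $\sigma_0>0$. Then the coverage of $\hat\psi\pm z_{1-\alpha/2}\hat\sigma/\sqrt n$ tends to $1-\alpha$, uniformly over these laws and over the pilots.*

*(ii) If each $\nu_i$ is nonatomic, every interval with coverage at least $1-\alpha$ on $\mathcal P(\varepsilon)$ has length at least $c\rho$ with $P^\circ$-probability at least $1-2\alpha$.*

Part (i) does not require any particular pilot to be consistent. The propensity score and the outcome regression may both be badly wrong, provided the links between them are jointly accurate enough.

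## 5 The efficiency bound

We now ask for the best constant in the root-$n$ regime. Let $Y$ be binary, and let $\nu$ be known with nonatomic factors. Hold the pilots fixed and let the radii depend on $n$. Write $\mathcal P_\infty(\varepsilon)$ for the class in which (M2) holds in supremum norm.

Call a nonempty $U\subseteq\mathcal V$ *connected* if the intersection graph of its scopes is connected, and put $S_U=\bigcup_{v\in U}S_v$. Call a connected set *loose* if $\sqrt n\,\varepsilon_U\to\infty$, and *tight* if $\sqrt n\,\varepsilon_U\to0$. We assume:

- **(E1)** Every $\varepsilon_v\to0$, every single mechanism is loose, and every covariate lies in the scope of a link.
- **(E2)** Every connected set is loose or tight, and every chain is tight.

With radii that are powers of $n$, the first part of (E2) excludes only boundary exponents. Define

$$
\mathcal L_0=\sum_{U\subseteq\mathcal F\text{ loose}}L^2(X_{S_U}),\qquad \mathcal L_1=\sum_{U\ni Y\text{ loose}}L^2(X_{S_U}).
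$$

These spaces are closed, being sums of orthogonal components of the Hoeffding decomposition of $L^2(\nu)$. Let $E^\circ$ denote expectation under $P^\circ$, and put $\psi^\circ=E^\circ\hat\mu$ and $s^2=\hat\mu(1-\hat\mu)$. Let $a^*$ be the $L^2(P^\circ)$ projection of $\hat\mu-\psi^\circ$ on $\mathcal L_0$. Let $b^*$ be the unique element of $\mathcal L_1$ such that

$$
E^\circ(\hat\pi\,b^*b/s^2)=E^\circ b\qquad\text{for all }b\in\mathcal L_1. \tag{7}
$$

**Theorem 6 (Exact minimax variance).** *Under (E1) and (E2),*

$$
\lim_{n\to\infty}\ \inf_{\tilde\psi}\sup_{P\in\mathcal P_\infty(\varepsilon)}n\,E_P(\tilde\psi-\psi^*)^2=V:=E^\circ(a^{*2})+E^\circ(\hat\pi\,b^{*2}/s^2).
$$

When only single mechanisms are loose, $\mathcal L_0$ and $\mathcal L_1$ describe the local perturbations of the covariate law and of the regression in (1). Then $V$ is the classical semiparametric bound. In general, each loose set behaves like one unrestricted mechanism on the union of its scopes. The conditional independences inside it are true, but they cannot be exploited uniformly over the class.

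## 6 Applications

### 6.1 Successive adjustment sets: when errors multiply

Suppose that confounding passes through $J\ge2$ measured stages,

$$
A\leftarrow X_1\to X_2\to\dots\to X_J\to Y,\qquad A\to Y.
$$

Each $X_j$ is an adjustment set. Number the mechanisms $0,\dots,J$ from the propensity score to the outcome regression. By Theorems 2 and 3, the minimax error is of order

$$
n^{-1/2}+\varepsilon_0\varepsilon_1\cdots\varepsilon_J.
$$

In particular, $\hat\psi$ is consistent if any one of the $J+1$ pilots is consistent.

Averaging the doubly robust estimators does not achieve this. Let $g_j=g_j(X_j)$ be a sign with $\nu_j$-mean zero, and take

$$
f_j=\hat f_j=1+\tfrac12g_jg_{j+1},\qquad \hat\pi=\hat\mu=\tfrac12,\qquad \pi=\tfrac12+\varepsilon g_1,\qquad \mu=\tfrac12+\varepsilon g_J,
$$

with $\varepsilon$ small. For every adjustment set, the nuisance functions implied by the pilots equal $1/2$. All $J$ doubly robust estimators are then $P_n\{1/2+2A(Y-1/2)\}$, whose bias is

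$$
2\varepsilon^2E(g_1g_J)=2^{2-J}\varepsilon^2.
$$

Every weighted average inherits this bias, although the estimators agree perfectly. By contrast, $\Psi(P)=\psi^*$ by Proposition 1.

Theorem 6 also becomes explicit. Let $k$ be the smallest index with $\sqrt n\,\varepsilon_k\cdots\varepsilon_J\to\infty$. Then $\mathcal L_1=L^2(X_k,\dots,X_J)$ and $a^*=\hat\mu-\psi^\circ$. With $\pi_k=P^\circ(A=1\mid X_k)$, the Markov property gives $b^*=s^2/\pi_k$. Hence

$$
V=V_k:=\operatorname{Var}^\circ(\hat\mu)+E^\circ(s^2/\pi_k).
$$

This is the efficient variance for adjustment by $(X_k,\dots,X_J)$, and $V_1\ge\dots\ge V_J$ by Jensen's inequality. Graphical efficiency theory recommends adjusting for $X_J$ alone (Rotnitzky and Smucler, 2020; Henckel et al., 2022). As the learners slow down, the attainable variance steps back to that of sets reaching further toward the treatment.

### 6.2 Back-door and front-door routes: when they do not

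Suppose that we also observe mediators $X'$, and the outcome in both arms. Assume that $X$ and $X'$ are independent given $A$, and that

$$
E(Y\mid X,A,X')=\mu(X_{S_Y},X'_{S'_Y}).
$$

Let $(X',A)$ follow a model of the same form as $(X,A)$, with its own reference measure $\nu'$, its own links, and a mechanism $\pi'=P(A=1\mid X')$. Impose (M1) and (M2) on all mechanisms. The effect

$$
\psi^*=\int\mu\,dP_X\,dP_{X'\mid A=1}
$$

is now identified by both back-door and front-door formulas. Let $\rho'$ be the quantity (2) computed on the mediator side. Both $\rho$ and $\rho'$ contain the factor $\varepsilon_Y$.

**Proposition 7 (Two routes).** *For all pilots and radii, some estimator has root mean squared error at most $C\{n^{-1/2}+\min(\rho,\rho')\}$. If the reference measures are nonatomic and $\varepsilon_Y\ge n^{-1/2}$, there are pilots for which no estimator improves on this order.*

Formulas that block the same route at different places thus multiply their accuracies. Across the two routes, the worst-case rate is that of the better route.

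## 7 Discussion

Multiple identifiability determines how inaccurate the nuisance estimates may be. The rate is governed by the least accurately known chain from treatment to outcome. The variance is governed by the connected groups of mechanisms whose joint error exceeds $n^{-1/2}$. Modelling the dependence among the covariates, which standard doubly robust methods ignore, can substitute for accuracy in the propensity score and the outcome regression.

The gain relies on a correct graph and on positivity of the links. Some condition of the latter kind is necessary, since an exact copy of an adjustment set adds no information. The constants grow rapidly with the size of the graph and with $1/\eta$, so the results are most relevant for a few large covariate blocks. We have not studied finite-sample performance numerically.

Two questions remain open. For DAG models whose dominant chain passes through a collider, Theorem 2 applies, but we do not claim that it is sharp. Also, while $\hat\psi$ attains the optimal rate without knowing the radii, the estimator that attains $V$ needs to know which sets are loose.

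## Appendix A. Proofs of main results

### Proof of Proposition 1

Put $\Gamma=([M]\star[Q_1]^{-1}\star[Q_0])_{[m]}$. By (4), it suffices to show that $\Gamma=h_YQ_0$. Let $T=\{v:h_v\ne0\}$, which contains no chain. If $Y\notin T$, both measures vanish. If $A\notin T$, then $Q_1=Q_0$, so $\Gamma=M=h_YQ_0$.

Otherwise, let $I$ be the union of the scopes in the connected component of $Y$ in $T$. Every other scope in $T$, including $S_A$, is disjoint from $I$. By (3) there are probability measures $G$ on the coordinates in $I$, and $H_0,H_1$ on the remaining coordinates, such that

$$
Q_0=G\otimes H_0,\qquad Q_1=G\otimes H_1,\qquad M=(h_YG)\otimes H_1.
$$

For a measure on a subset of the coordinates, extend its family of marginals by zero at all sets not contained in that subset. Then $[G\otimes H]=[G]\star[H]$. Consequently

$$
[M]\star[Q_1]^{-1}=[h_YG]\star[G]^{-1}. \tag{8}
$$

Multiplying by $[Q_0]=[G]\star[H_0]$ gives $[h_YG]\star[H_0]=[h_YQ_0]$. ∎

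### Proof of Theorem 2

For $t\in[0,1]^{\mathcal V}$, replace each $h_v$ in (3) by $t_vh_v$, and mark the resulting measures with a superscript $t$. Put

$$
F(t)=\Gamma^t(\varphi)-(t_Yh_YQ_0^t)(\varphi).
$$

By (6), $F$ has the form required in Lemma 1. By the preceding proof, it vanishes whenever the support of $t$ contains no chain.

Call a chain *induced* if its nonconsecutive scopes are disjoint. A set that contains a chain contains an induced one, namely a shortest one. The second part of Lemma 1 therefore gives $|F(1,\dots,1)|\le C\rho$, because $\|h_v\|_{L^2(\nu)}\le\varepsilon_v/\eta$. Since $\Psi(P)-\psi^*=(Pw_0)F(1,\dots,1)$, the bias bound follows.

The measures $Q_0$ and $Q_1$ are probabilities and $|M|\le Q_1$, so $\Psi$ is bounded. Lemma 2 then gives $E\{\hat\psi-\Psi(P)\}^2\le C/n$. ∎

### Proof of Theorem 3

We use the labelled models of Lemma 3. Fix a chain $v_0,\dots,v_L$. For $l=1,\dots,L$, attach a separate hidden sign $B_l$ to a covariate in $S_{v_{l-1}}\cap S_{v_l}$. Put $d_l=\eta\varepsilon_{v_l}/4$ and $\theta=\prod_{l=0}^Ld_l$. Define

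$$
\tilde\pi=\hat\pi(1+d_0B_1),\qquad \tilde f_{v_l}=\hat f_{v_l}(1+d_lB_lB_{l+1})\quad(0<l<L),\qquad \tilde\mu=\hat\mu+d_LB_L-\theta,
$$

and leave the other links at their pilots. Conditions (M1) and (M2) hold, the latter in supremum norm.

In this model $X$ has the same law as under $P^\circ$ and is independent of the signs. The signs have mean zero, and $E(B_1B_L)=d_1\cdots d_{L-1}$. Hence

$$
P(A=1\mid X)=\hat\pi,\qquad E(AY\mid X)=\hat\pi\{\hat\mu-\theta+d_0d_LE(B_1B_L)\}=\hat\pi\hat\mu.
$$

The observed law is exactly $P^\circ$, but the target is $E^\circ\hat\mu-\theta$. Since $P^\circ$ itself belongs to the class and has target $E^\circ\hat\mu$, Lemma 3 shows that every estimator has worst-case root mean squared error at least $\theta/2$. For the chain attaining (2), $\theta\ge c\rho$.

Next compare $P^\circ$ with the law in which $\hat\mu$ is replaced by $\hat\mu+c'n^{-1/2}$. For small $c'$ both laws belong to the class, and the Kullback–Leibler divergence between their $n$-fold products is at most $1/2$. Le Cam's two-point method gives the lower bound $cn^{-1/2}$. Taking the larger of the two bounds proves the first claim.

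For a collider-free back-door path in a DAG, attach the signs to the interior nodes of the path. Each perturbed link is then its pilot times $1+d_lBB'$, where $B$ is the sign of its own node and $B'$ that of a parent. It is therefore a conditional density in the labelled model, and the last statement of Lemma 3 applies. ∎

### Proof of Corollary 4

Let $L$ be the number of covariates on a shortest path from $S_A$ to $S_Y$. A shortest chain has $L+1$ mechanisms, so $\rho=\varepsilon^{L+1}$.

It remains to show that $J=L$, which is the classical duality between shortest paths and packings of cuts. Every adjustment set meets the shortest path, so $J\le L$. Conversely, for $j=0,\dots,L-1$, the covariates at distance $j$ from $S_A$ meet every path from $S_A$ to $S_Y$. These are $L$ disjoint adjustment sets. ∎

### Proof of Theorem 5

(i) By Theorem 2 and Lemma 2, uniformly over the class,

$$
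\sqrt n(\hat\psi-\psi^*)=\sqrt n\,P_nD(\cdot;P)+o_p(1),\qquad \hat\sigma^2=PD(\cdot;P)^2+o_p(1).
$$

The function $D(\cdot;P)$ is centered and uniformly bounded. By the Berry–Esseen theorem, it suffices to bound its variance from below.

For a given law of $(X,A)$, the functional $\Psi$ is affine in the measure $g\mapsto R(AYg)$. Hence $D(O;P)=u(X,A)+AY\omega(X)$, where $\omega$ represents the linear part. Adding a constant $\kappa$ to $Y$ adds $\kappa Q_1$ to $M$, hence $\kappa Q_0$ to $\Gamma$, and hence $\kappa$ to $\Psi$. It follows that $E(A\omega)=1$. Therefore

$$
\operatorname{Var}D\ge\sigma_0^2E(A\omega^2)\ge\sigma_0^2\{E(A\omega)\}^2=\sigma_0^2.
$$

(ii) Use the labelled model from the proof of Theorem 3. By Lemma 3, for every $\kappa>0$ the interval comes within $\kappa$ of $E^\circ\hat\mu-\theta$ with $P^\circ$-probability at least $1-\alpha$. It also contains $E^\circ\hat\mu$ with probability at least $1-\alpha$. Intersect these events and let $\kappa\downarrow0$. ∎

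### Proof of Theorem 6

*Upper bound.* Let $p=\varphi/\nu\varphi$ be the density of $P^\circ_X$, and put

$$
k^0=p\,(\hat\mu-\psi^\circ-a^*),\qquad k^1=p\,(1-\hat\pi b^*/s^2).
$$

By the definition of $a^*$ and by (7), $k^j$ is orthogonal to $\mathcal L_j$ in $L^2(\nu)$. Write its Hoeffding decomposition as $k^j=\sum_Zk^j_Z$. Here $k_Z^j$ depends on $x_Z$ and has mean zero in each of those coordinates.

For $j=0$, only sets $Z$ contained in no $S_U$ with $U\subseteq\mathcal F$ loose occur. By (E1), they have at least two elements. For $j=1$, only sets contained in no $S_U$ with $U\ni Y$ loose occur.

Suppose first that all the $k^j_Z$ are bounded. Define two control functionals,

$$
K_0(R)=\sum_Z(\log[Q_0])_Z(k_Z^0),\qquad K_1(R)=\sum_Z\big([M]\star[Q_1]^{-1}\big)_Z(k_Z^1).
$$

We show that $(\Psi-K_0-K_1)(P_n)$ has negligible bias and limiting variance $V$.

Suppose that only the errors $h_v$, $v\in T$, are nonzero. Then $Q_0$ is a product over the connected components of $T\cap\mathcal F$ and the remaining single coordinates. The logarithm turns this product into a sum. Thus, for $|Z|\ge2$, $(\log[Q_0])_Z$ vanishes unless $Z\subseteq S_U$ for some connected $U\subseteq T\cap\mathcal F$.

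Similarly, $([M]\star[Q_1]^{-1})_Z$ vanishes unless $Z\subseteq S_U$ for some connected $U\subseteq T$ containing $Y$. This follows from (8), whose derivation uses only the factorization of $Q_1$ and $M$ over the component of $Y$. That factorization also holds when the component contains $A$.

For the sets $Z$ that occur, all these $U$ are tight by (E2). Lemma 1 therefore gives $K_0(P),K_1(P)=o(n^{-1/2})$, uniformly on $\mathcal P_\infty(\varepsilon)$. By Theorem 2, also $\Psi(P)-\psi^*=o(n^{-1/2})$.

At $P^\circ$ we have $Q_0=Q_1=\nu$ and $M=0$. The derivatives of $Q_0$ and $M$ toward a point mass at $O$ are

$$
\dot Q_0=\frac{\delta_X-\nu}{p(X)},\qquad \dot M=\frac{A(Y-\hat\mu)}{\hat\pi\,p(X)}\,\delta_X.
$$

Moreover $([\delta_x]\star[\nu]^{-1})_Z=\bigotimes_{i\in Z}(\delta_{x_i}-\nu_i)$, and this measure integrates $k_Z^j$ to $k_Z^j(x)$. The influence functions of $\Psi$, $K_0$ and $K_1$ at $P^\circ$ are thus

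$$
\hat\mu-\psi^\circ+\frac{A(Y-\hat\mu)}{\hat\pi},\qquad \frac{k^0}{p},\qquad \frac{A(Y-\hat\mu)}{\hat\pi}\,\frac{k^1}{p}.
$$

The influence function of $\Psi-K_0-K_1$ is therefore $a^*+A(Y-\hat\mu)b^*/s^2$, whose variance is $V$. By (E1), the class shrinks to $P^\circ$ in total variation. Lemma 2 now shows that $n$ times the mean squared error tends to $V$ uniformly.

In general, approximate each $k_Z^j$ in $L^2(\nu)$ by a bounded function in the same Hoeffding component, obtained by truncating and projecting. The bias argument is unchanged, and the limiting variance can be made arbitrarily close to $V$.

*Lower bound.* Take $a\in\mathcal L_0$ and $b\in\mathcal L_1$ that are finite sums of products

$$
\prod_{v\in U_r}g_{r,v}(x_{S_v}),
$$

with bounded $g_{r,v}$ and loose $U_r$. Here $U_r\subseteq\mathcal F$ for the terms of $a$, and $U_r\ni Y$ for the terms of $b$. Such sums are dense in the two spaces. No $U_r$ contains $A$, since a connected set containing $A$ and $Y$ contains a chain and is tight.

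For each term $r$, choose a spanning tree of the intersection graph of $U_r$. For each edge of the tree, attach a fresh hidden sign to a covariate shared by its two scopes. Let $\beta_{r,v}$ be the product of the signs on the edges at $v$. For $U'\subseteq U_r$, the product $\prod_{v\in U'}\beta_{r,v}$ equals one if $U'$ is empty or all of $U_r$, and has mean zero otherwise.

Fix $H>0$ and let $|\theta|\le H/\sqrt n$. Choose amplitudes with

$$
\prod_{v\in U_r}d_{r,v}=\theta,\qquad |d_{r,v}|=\varepsilon_v\big(|\theta|/\varepsilon_{U_r}\big)^{1/|U_r|}=o(\varepsilon_v).
$$

Define a labelled model by $\tilde\pi=\hat\pi$ and

$$
\tilde f_v=\hat f_v\Big(1+\sum_{r:\,v\in U_r}d_{r,v}\beta_{r,v}g_{r,v}\Big),\qquad \tilde\mu=\hat\mu+\sum_{r:\,Y\in U_r}d_{r,Y}\beta_{r,Y}g_{r,Y}.
$$

For large $n$ it satisfies the conditions of Lemma 3.

Expand the product of the mechanisms and average over the signs. Only disjoint unions of whole sets $U_r$ survive, and each such set contributes one factor $\theta$. The observed law therefore has covariate density proportional to $\varphi\{1+\theta a+O(\theta^2)\}$ and regression $\hat\mu+\theta b+O(\theta^2)$. Both are rational functions of $\theta$ with bounded coefficients that do not depend on $n$. This is a smooth parametric family. At $\theta=0$, its Fisher information and the derivative of its target are

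$$
\mathcal I=\operatorname{Var}^\circ(a)+E^\circ(\hat\pi b^2/s^2),\qquad \dot\psi=\operatorname{Cov}^\circ(a,\hat\mu)+E^\circ b.
$$

We use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). In a family that is differentiable in quadratic mean with $\mathcal I>0$, it states that every estimator sequence satisfies

$$
\sup_H\ \liminf_n\ \sup_{|\theta|\le H/\sqrt n}n\,E_\theta(\tilde\psi-\psi_\theta)^2\ge\dot\psi^2/\mathcal I.
$$

By Lemma 3, the same lower bound holds over $\mathcal P_\infty(\varepsilon)$. As $(a,b)\to(a^*,b^*)$, both $\mathcal I$ and $\dot\psi$ tend to $V$, by (7). ∎

### Proof of Proposition 7

Write $\psi^*=\int\hat\mu\,dP_X\,dP_{X'\mid A=1}+\Delta$. The first term is estimated at rate $n^{-1/2}$ by its empirical version. Put $e=Y-\hat\mu(X,X')$ and $q=P(A=1)$.

The function $E(e\mid A=1,X)$ depends only on $X_{S_Y}$, has $L^2(\nu)$ norm at most $C\varepsilon_Y$, and has mean $\Delta$. Apply Theorem 2 to the outcome $(e+1)/2$ with pilot $1/2$. This estimates $\Delta$ with error $C(n^{-1/2}+\rho)$.

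Likewise, $u(X')=E(e\mid A=0,X')$ depends only on $X'_{S_Y'}$ and has norm at most $C\varepsilon_Y$. Theorem 2, applied with covariates $X'$ and treatment $1-A$, estimates $Eu$ with error $C(n^{-1/2}+\rho')$. Conditional independence gives

$$
\Delta=qE(e\mid A=1)+(1-q)E(u\mid A=1),\qquad Eu=qE(u\mid A=1)+(1-q)E(e\mid A=0).
$$

Eliminating $E(u\mid A=1)$ expresses $\Delta$ through $Eu$ and ordinary means. Using the better of the two estimators proves the upper bound.

For the lower bound, set the link pilots to one and $\hat\pi=\hat\pi'=\hat\mu=1/2$. Perturb the propensity and links along an optimal chain on each side as in Theorem 3, with signs $B_l$ and $B_l'$. Reduce one amplitude so that both products of amplitudes equal the same $\theta\ge c\min(\rho,\rho')$. Put

$$
\tilde\mu=\tfrac12+d_LB_L-d'_{L'}B'_{L'}.
$$

Given $(X,A,X')$, both $d_LB_L$ and $d'_{L'}B'_{L'}$ have mean $(2A-1)\theta$. The observed law is therefore the pilot law, while the target is $1/2-\theta$.

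The proof of Lemma 3 applies to this model. Because its assignments are balanced, $P(A=1)=1/2$ exactly on both sides, so the two halves define a joint law. This gives the bound $\theta/2$. The term $n^{-1/2}$ follows as in Theorem 3. ∎

## Appendix B. Three auxiliary lemmas

Write $1_T$ for the indicator vector of $T\subseteq\mathcal V$, and let $Q_0^t,Q_1^t$ be as in the proof of Theorem 2.

**Lemma 1 (From exact identities to product bounds).** *Assume (M1). Let $F(t)$ be a finite sum of integrals*

$$
\int g(x^1,\dots,x^r)\,\alpha^1(dx^1)\cdots\alpha^r(dx^r),
$$

*where $g$ is bounded and each $\alpha^u$ is one of $Q_0^t$, $Q_1^t$, $t_Yh_YQ_0^t$ and $t_Yh_YQ_1^t$. Let $\mathcal U$ be a family of subsets of $\mathcal V$ such that $F(1_T)=0$ whenever $T$ contains no member of $\mathcal U$. Then*

$$
|F(1_{\mathcal V})|\le C\max_{U\in\mathcal U}\prod_{v\in U}\|h_v\|_\infty.
$$

*If $\mathcal U$ consists of induced chains, the norms may be taken in $L^2(\nu)$. Here $C$ also depends on the number and order of the integrals and on the bounds for their kernels.*

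*Proof.* By Möbius inversion,

$$
F(1_{\mathcal V})=\sum_T\Lambda(T),\qquad \Lambda(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}F(1_{T'}).
$$

If $T$ contains no member of $\mathcal U$, then $\Lambda(T)=0$. If $T\supseteq U\in\mathcal U$, then $\Lambda(T)$ is a signed sum of $2^{|T\setminus U|}$ mixed differences in the coordinates $U$. Each difference is the integral over $[0,1]^U$ of the derivative $\partial_UF$, taken once in each $t_v$ with $v\in U$. It thus suffices to bound this derivative.

Each summand of $F$ is an integral against copies of $\nu$, divided by a product of normalizing integrals. Every factor that depends on $t$ has the form $1+t_vh_v$ or $t_Yh_Y$. By (M1), all factors are bounded and the normalizers are bounded away from zero.

By the product and quotient rules, $\partial_UF$ is a sum of boundedly many terms. In each term, every $v\in U$ has been differentiated exactly once, in the numerator or in a normalizer. Each term is therefore at most

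$$
C\,E\prod_{v\in U}\big|h_v(x^{u(v)})\big|
$$

in absolute value, where $x^1,x^2,\dots$ are independent with law $\nu$ and $u$ assigns a copy to each mechanism. This proves the first claim.

For an induced chain, apply the Cauchy–Schwarz inequality to the product over even positions and the product over odd positions. Within each product the scopes are disjoint, so the factors are independent. The expectation is hence at most $\prod_{v\in U}\|h_v\|_{L^2(\nu)}$. ∎

**Lemma 2 (Linearization).** *Let $F(R)$ be a bounded functional that is a polynomial in $1/Rw_0$, $1/Rw_1$ and finitely many integrals $R^{\otimes r}g$ with bounded kernels. Set $F(P_n)=0$ if no unit is treated, and let $D_F$ be the influence function. Under (M1), $D_F(\cdot;P)$ is centered and bounded, and*

$$
E\{F(P_n)-F(P)-P_nD_F(\cdot;P)\}^2\le C/n^2.
$$

*The variance $v(P)=PD_F(\cdot;P)^2$ is Lipschitz in total variation over laws satisfying (M1), and $v(P_n)-v(P)=O_p(n^{-1/2})$. All bounds are uniform in $P$, with constants that also depend on the polynomial and on the bounds for $F$ and its kernels.*

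*Proof.* By Hoeffding's decomposition, a V-statistic with bounded kernel equals $P^{\otimes r}g$, plus its linear term, plus a remainder of $L^2$ norm $O(1/n)$. By the bounded differences inequality, its total deviation has $L^4$ norm $O(n^{-1/2})$.

The weight $w_0$ and the mean $Pw_1$ are bounded away from zero. On the event $P_nw_1\ge Pw_1/2$, a second-order Taylor expansion gives the first claim. The complementary event has exponentially small probability, and all terms are bounded on it.

Finally, $v(R)$ is again a polynomial in $1/Rw_0$, $1/Rw_1$ and integrals of bounded kernels. This gives the last two claims. ∎

A *labelled model* is a model of the form (1), with binary outcome, in which $X_i$ is replaced by a pair consisting of $X_i$ and a vector of $r$ signs. The reference measure is $\nu$ times the uniform law on the signs. The mechanisms must satisfy (M1) and $|\tilde f_v-\hat f_v|\le\varepsilon_v$ everywhere. Let $\bar P$ be the law of $O$ with the signs omitted, and let $\bar\psi$ be the target of the labelled model.

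The next lemma packages the device of random signs on small cells, used for related lower bounds by Robins et al. (2009), Balakrishnan et al. (2023) and Jin and Syrgkanis (2024).

**Lemma 3 (Hidden labels).** *Suppose that each $\nu_i$ is nonatomic. Fix $n$ and a labelled model. There is a sequence of priors on $\mathcal P_\infty(\varepsilon)\subseteq\mathcal P(\varepsilon)$ under which $\psi^*\to\bar\psi$ in probability and the marginal law of the sample converges to $\bar P^{\,n}$ in total variation. Consequently, every estimator with values in $[0,1]$ satisfies*

$$
\sup_{P\in\mathcal P_\infty(\varepsilon)}E_P(\tilde\psi-\psi^*)^2\ge E_{\bar P}(\tilde\psi-\bar\psi)^2.
$$

*For the DAG construction in Theorem 3, the priors can be supported on the DAG model.*

The restriction to $[0,1]$ is harmless, since truncating an estimator cannot increase its error.

*Proof.* Let $N$ be a multiple of $2^r$, and divide the range of each $X_i$ into $N$ cells of equal $\nu_i$-mass. Independently for each $i$, assign the $2^r$ sign vectors to the cells uniformly at random, using each equally often. This defines a random labelling $\ell(x)=(\ell_1(x_1),\dots,\ell_m(x_m))$. The mechanisms $x\mapsto\tilde f_v(x,\ell(x))$ have the prescribed scopes and define a law $P_\ell\in\mathcal P_\infty(\varepsilon)$.

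With respect to $\nu$ times counting measure, $P_\ell$ has density $u(o,\ell(x))/z_\ell$. Here $u$ is a fixed bounded function, and the normalizer $z_\ell$ is bounded away from zero.

Among $k$ independent points from $\nu$, the probability that two share a cell in some coordinate is at most $mk^2/N$. Outside this event, the joint law of their labels converges to the uniform product law as $N\to\infty$.

Taking $k=1,2$ shows that $\int g(x,\ell(x))\,d\nu$ converges in mean square to the average of $g$ over $\nu$ and uniform signs, for every bounded $g$. Hence $z_\ell$ and the target converge to their values in the labelled model. Taking $k=n$ shows that the prior mean of $\prod_{j\le n}u(o^j,\ell(x^j))$ converges in $L^1$ to the product of the sign averages of $u$. Together these facts give convergence in total variation. The risk bound follows because the loss is bounded and Lipschitz.

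In the DAG construction, also divide each link by its integral over its own node. This divisor is a function of the parents and lies in $[1-d_l,1+d_l]$. The relative perturbation of the link is then at most $2d_l/(1-d_l)\le\eta\varepsilon_{v_l}$, so (M1) and (M2) still hold. By the argument with $k=1,2$, the divisor tends to one in probability. The limits are therefore unchanged. ∎

## References

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bhattacharya, R., Ocelli, I. and Westling, T. (2026). Robust weighted triangulation of causal effects under model uncertainty. arXiv:2603.01119.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

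García Meixide, C. and Ríos Insua, D. (2026). Shrinkage through multiple identifiability. arXiv:2604.18430.

Gorbach, T., de Luna, X., Karvanen, J. and Waernbaum, I. (2023). Contrasting identifying assumptions of average causal effects: robustness and semiparametric efficiency. *Journal of Machine Learning Research* 24.

Han, P. and Wang, L. (2013). Estimation with missing data: beyond double robustness. *Biometrika* 100, 417–430.

Henckel, L., Perković, E. and Maathuis, M. H. (2022). Graphical criteria for efficient total effect estimation via adjustment in causal linear models. *Journal of the Royal Statistical Society B* 84, 579–599.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

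Mackey, L., Syrgkanis, V. and Zadik, I. (2018). Orthogonal machine learning: power and limitations. *International Conference on Machine Learning*.

Molina, J., Rotnitzky, A., Sued, M. and Robins, J. M. (2017). Multiple robustness in factorized likelihood models. *Biometrika* 104, 561–581.

Nabi, R., Guo, A. and Liu, L. (2026). Toward a semiparametric efficiency theory under equality constraints in nested Markov models. arXiv:2608.24602.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman*, 335–421. IMS.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89, 846–866.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3, 1305–1321.

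Rotnitzky, A. and Smucler, E. (2020). Efficient adjustment sets for population average causal treatment effect estimation in graphical models. *Journal of Machine Learning Research* 21.

Ruelle, D. (1969). *Statistical Mechanics: Rigorous Results*. Benjamin.

Shi, C., Wan, R., Chernozhukov, V. and Song, R. (2021). Deeply-debiased off-policy interval estimation. *International Conference on Machine Learning*.

Streitberg, B. (1990). Lancaster interactions revisited. *Annals of Statistics* 18, 1878–1885.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
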